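\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}

\begin{document}
\title{Babylon Played at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate each player's chance of winning Babylon under uniformly random
play, when a large number $n$ of chips is divided nearly equally among a
fixed number of colors. With $n/2$ chips in each of two colors, the first
player, who loses under best play, wins with probability asymptotic to
$2/\sqrt{\pi n\log n}$.
\end{abstract}

\section{Introduction}

Babylon is played with $n$ colored chips, each initially a stack by itself.
Alice and Bob take turns, Alice first, putting one stack on another of the
same height or the same top color. Whoever cannot move loses.

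Bruno Faidutti's boxed game has four colors, equally represented. Best play
is understood for two colors: Goadrich and Schlatter \cite{GS} settled the
cases in which $n$ is odd or some color has at most two chips, and
Georgakopoulos and Winkler \cite{GW} the rest. With at least three chips of
each color, the winner is the player who wants both colors to survive. For
even $n$ this is Bob, and much of the strategy in \cite{GW} serves to stop a
color from being reduced to a single stack of height exactly $n/2$.

How often does this accident happen when nobody is trying to cause it or to
prevent it? We let both players choose uniformly among the legal moves, and
allow any fixed number $k$ of colors, with chip counts differing by
$O(\sqrt{n\log n})$. The final heights turn out to be asymptotically Gaussian
on the scale $\sqrt{n\log n}$, rather than $\sqrt n$. If the counts are equal,
the probability that some color disappears is asymptotic to
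\[
\frac{2}{\sqrt{\pi n\log n}}\quad\text{for }k=2,
\qquad
\binom k2\frac{1}{\sqrt{\pi n\log n}}\quad\text{for }k\ge3 .
\]
In particular the parity of $n-k$ nearly always decides the winner.

Devlin and Trifonova \cite{DT} have studied random play in Chomp and Nim; we
know of no such work on Babylon. With one color the random game is Kingman's
coalescent \cite{K}, whose heights follow Smoluchowski's geometric solution of
the coagulation equation (see \cite{A}). A different coagulation process with
two types is studied in \cite{EMTV}. The idea of deriving a local limit theorem
from a central one by isolating a sum of independent variables is borrowed
from \cite{DM,PP}.

\section{General Observations}

The color of a stack is that of its top chip. A game with $k$ colors ends with
$r\le k$ stacks, after $n-r$ moves. We call the player who wins when $r=k$ the
\emph{favorite}: Alice if $n-k$ is odd, and Bob otherwise.

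A move joining stacks of different colors is a \emph{capture}. Its
\emph{height} is the common height of the two stacks, and its \emph{product} is
the new stack. The \emph{mass} of a color is the total height of its stacks.
Only captures change masses, and under random play a fair coin decides which
color gains.

Here is a heuristic for the answer. When the average height is $L$ there are
$n/L$ stacks, and a fraction of order $1/L$ of the legal moves are captures.
So while $L$ doubles there are about $n/L^2$ captures, which add about $n$ to
the variance of a mass. Captures peter out when $L$ passes $\sqrt n$, after a
logarithmic number of doublings. The masses are then spread over some
$\sqrt{n\log n}$ values, and a color is lost if two of them tie.

To make this a proof we must allow for the influence of each coin on later
captures. We must also show that a capture late in the game, which would
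upset the masses completely, is less likely than a tie.

\section{Notation}

Fix $k\ge2$ and $K>0$. Let color $a$ have $p_a$ chips, put $m=n/k$ and
$\sigma=\sqrt{n\log n}$ (logarithms are natural), and assume
\begin{equation}\label{eq:bal}
|p_a-m|\le K\sigma\qquad(1\le a\le k).
\end{equation}
Throughout, $n$ is large, and estimates are uniform over such chip counts.

A move is an ordered pair of stacks, top and bottom. We start a clock at time
$t_0=1/m$ and let every legal move occur at rate $1$; the resulting sequence of
moves is the random game. At time $t$ let $X^a_h$ be the number of stacks of
color $a$ and height $h$, and let $N_a=\sum_hX^a_h$ and $M_a=\sum_hhX^a_h$.
The \emph{flow} $F_{ab}=-F_{ba}$ is the net mass that $a$ has captured from $b$.
Thus $M_a=p_a+\sum_{b\ne a}F_{ab}$, and $F_{ab}$ jumps by each of $\pm h$ at
rate $X^a_hX^b_h$.

For sequences indexed by $h\ge1$ we write $\|\cdot\|$ for the $\ell^2$ norm and
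$*$ for convolution. Put
\[
L=L(t)=mt,\qquad \omega_h=1+h/L,\qquad
\gamma_h=\frac1{tL}\Bigl(1-\frac1L\Bigr)^{h-1}.
\]
The geometric sequence $\gamma$ will approximate each $X^a$. It satisfies
\begin{equation}\label{eq:gamma}
\sum_h\gamma_h=\frac1t,\qquad \|\gamma\|^2=\frac1{t^2(2L-1)},\qquad
\sum_hh^2\gamma_h^2=(1+O(1/L))\frac m{4t}.
\end{equation}
Unless stated otherwise, $z=e^{i\theta}$ with $|\theta|\le\pi$.

We will use Freedman's inequality (\cite{Fr}; see \cite[Appendix B]{SW} for
continuous time). If a real martingale starts at $0$, has jumps of size at most
$B$, and has predictable quadratic variation at most $V$, then its absolute
value ever reaches $x$ with probability at most $2\exp(-x^2/(2V+2Bx))$.

\section{Main Results}

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $K>0$, and let Babylon be played at random with chip counts
satisfying \eqref{eq:bal}. Put $g=1$ if $k\ge3$; if $k=2$, put $g=2$ for even
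$n$ and $g=0$ for odd $n$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] The game ends with $k-1$ stacks with probability
\begin{equation}\label{eq:main}
\frac{g}{\sqrt{\pi n\log n}}\sum_{a<b}
\exp\Bigl(-\frac{(p_a-p_b)^2}{n\log n}\Bigr)+o(1/\sigma),
\end{equation}
and with fewer stacks with probability $o(1/\sigma)$. Hence \eqref{eq:main} is
also the probability that the favorite loses.
\item[(b)] If $H_a$ is the final mass of color $a$, then $((H_a-p_a)/\sigma)_a$
converges in distribution to a centered Gaussian vector with variances
$(k-1)/(4k)$ and covariances $-1/(4k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We follow the game until time $T=n^{-0.05}$, when about $n^{0.05}$ stacks of
each color remain. We will show that the flows are then Gaussian, that the
outcome is determined by the ties among the masses, and finally that a tie has
the probability which the Gaussian density suggests.

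We begin with a deterministic model of the game. Let $c=(c_h(t))_{h\ge1}$ solve
\[
c_h'=(c*c)_h-2\nu c_h+(k-1)(c_{h/2}^2-2c_h^2),\qquad \nu=\sum_hc_h,
\]
with $c(t_0)=(m,0,0,\dots)$, where $c_{h/2}=0$ for odd $h$. Put
$\psi=\sum_hc_h(1-z^h)$ and $u=u(t)=\min(1/t,m|\theta|)$. Then
\begin{equation}\label{eq:psi}
\psi'=-\psi^2-f,\quad\text{where } f=(k-1)\sum_hc_h^2(1-z^h)^2,
\end{equation}
and
\begin{equation}\label{eq:zh}
|1-z^h|\le 2tu\,\omega_h .
\end{equation}

\begin{lemma}\label{lem:ode}
Uniformly in $t\ge s\ge t_0$ and $\theta\neq0$,
\begin{enumerate}
\item[(i)] $\|\omega^2c\|=O(t^{-1}L^{-3/10})$;
\item[(ii)] $|\exp(-\int_s^t\psi)|=\Theta(u(t)/u(s))$;
\item[(iii)] $\sum_h(c_h-\gamma_h)z^h=O(t^{-1}L^{-3/5})$ and
$\|\omega(c-\gamma)\|=O(t^{-1}L^{-7/12})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $c(t)$ by $c(t/m)/m$, we may assume $m=1$ and $L=t$. The equation
preserves nonnegativity and is locally Lipschitz in each norm $\sum h^j|c_h|$.
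The moments $\mu_j=\sum h^jc_h$ satisfy $\mu_1=1$ and
$\mu_j'\le k\sum_{0<l<j}\binom jl\mu_l\mu_{j-l}$. So the solution exists for
all time, and $\mu_j=O(t^{j-1})$ for each $j\ge1$. Heights above $t^{61/60}$
therefore contribute less than any power of $t$ to the norms in (i) and (iii).

Put $r=\|c\|^2$ and $\rho=r/\nu^2\le1$. Then $\nu'=-\nu^2-(k-1)r$, that is,
$(1/\nu)'=1+(k-1)\rho$; hence $1/(kt)\le\nu\le1/t$. If $\tilde c$ is the even
extension of $c$ to $\mathbb Z$, with $\tilde c_0=0$, then
\[
6\langle c,c*c\rangle=\langle\tilde c,\tilde c*\tilde c\rangle
\le\|\tilde c\|_1\|\tilde c\|^2=4\nu r .
\]
H\"older's inequality gives $\sum c_{2h}c_h^2\le\sum c_h^3$ and
$\sum c_h^3\ge r^2/\nu$. Therefore
\[
r'\le-\tfrac83\nu r-2(k-1)r^2/\nu,\qquad\text{so}\qquad
(\log\rho)'\le-\tfrac23\nu .
\]
This first gives $\rho\le t^{-2/(3k)}$, whence $\int_1^t\nu=\log t+O(1)$. Using
it again, we get $\rho=O(t^{-2/3})$, $r=O(t^{-8/3})$ and
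$\nu=1/t+O(t^{-5/3})$. Truncating at $t^{61/60}$ now proves (i).

Since $c_1>0$ we have $\operatorname{Re}\psi>0$. Let $w=1/\psi$, so that
$w'=1+fw^2$. As $|1-z^h|^2=2\operatorname{Re}(1-z^h)$, we have
$|fw|\le2k\sqrt r$, which is integrable on $[1,\infty)$. Gronwall's inequality
gives $|w|=O(t+1/|\theta|)=O(1/u)$. Also $|\psi|\le2u$, so $|w|=\Theta(1/u)$,
and (ii) follows from $\psi=w'/w-fw$.

By (i) and \eqref{eq:zh}, $fw^2=O(t^{-3/5})$. Thus $w=w_0+O(t^{2/5})$, where
$w_0=t+z/(1-z)$ is the reciprocal of $\sum\gamma_h(1-z^h)$. Both $|w|$ and
$|w_0|$ are at least $t/2$, so $\psi-1/w_0=O(t^{-8/5})$. With our estimate of
$\nu$ this proves the first part of (iii). The second follows by Parseval's
identity and truncation.
\end{proof}

\begin{lemma}\label{lem:reg}
There is a function $\lambda=n^{o(1)}$, with $\lambda\ge\log^2n$, such that
with probability $1-O(1/n)$ the following hold for all $t\le T$ and all $a$
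and $\theta$:
\begin{equation}\label{eq:reg}
\begin{gathered}
\Bigl|\sum_h(X^a_h-c_h)z^h\Bigr|\le\lambda t^{-1/2},\qquad
|M_a-m|\le m/10,\\
\text{and no stack is taller than }\lambda L .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $e_a=\sum_h(X^a_h-c_h)(1-z^h)$ and $E(t)=\max_{a,\theta}|e_a|$. By
Parseval's identity, $|N_a-\nu|$ and $\|X^a-c\|$ are at most $E$. Stop the game
at $T$, or earlier if $2E$ exceeds $t^{-1/2}\log^2n$. Until then $N_a\le2/t$
and the first condition holds.

Summing over the legal moves and subtracting \eqref{eq:psi}, we find
$de_a=(-2\psi e_a+\beta)\,dt+d\xi$, where $\xi$ is a martingale and
\[
\beta=-e_a^2+\sum_h\Bigl(X^a_h-\sum_{b\ne a}(X^a_hX^b_h-c_h^2)\Bigr)(1-z^h)^2 .
\]
By Cauchy--Schwarz, \eqref{eq:zh} and Lemma~\ref{lem:ode}(i),
\[
\beta=O\bigl(t^{-1}\log^4n+E\,tu^2L^{-3/10}\bigr).
\]
A move on stacks of heights $h,h'$ changes $e_a$ by at most
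$2|1-z^h|^{1/2}|1-z^{h'}|^{1/2}$, and the sum of $|1-z^h|$ over all stacks is
$O(u)$. So $\xi$ has bounded jumps, and its predictable quadratic variation
grows at rate $O(u^2)$.

Put $G(s,t)=\exp(-2\int_s^t\psi)$, which has modulus $\Theta(u(t)^2/u(s)^2)$.
Then
\[
e_a(t)=G(t_0,t)e_a(t_0)+\int_{t_0}^tG(s,t)\,d\xi(s)+\int_{t_0}^tG(s,t)\beta(s)\,ds .
\]
The first term is $O(\sigma/(mt))=O(t^{-1/2}\log n)$, by \eqref{eq:bal}. For
fixed $t$ and $\theta$, the martingale in the second term has bounded jumps and
quadratic variation $O(tu(t)^2)=O(1/t)$. By Freedman's inequality it stays below
$t^{-1/2}\log n$, except with probability $e^{-\Omega(\log^2n)}$. It suffices to
apply this for $t=2^jt_0$ and for $\theta$ on a grid of spacing $1/n$, because
$|G(s,t)|=\Theta(1)$ for $s\le t\le2s$ and $e_a$ is $2n$-Lipschitz in $\theta$.
Since $\log^5n=o(T^{-1/2})$, we obtain
\[
\sqrt t\,E(t)=O\Bigl(\log n+\int_{t_0}^t\sqrt s\,E(s)\,L(s)^{-3/10}\frac{ds}s\Bigr)
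\]
up to and including the stopping time. Gronwall's inequality gives
$\sqrt t\,E(t)=O(\log n)$, so the game is not stopped early.

Next let $S_j$ be the sum of the $j$th powers of all heights. Its drift is at
most $2^{j+1}nS_{j-1}$, so for each $j\ge1$
\begin{equation}\label{eq:mom}
\Ex S_j(t)=O(nL^{j-1}).
\end{equation}
Fix $\eta>0$. Markov's inequality with large $j$, at the times $2^lt_0$, shows
that all heights stay below $n^\eta L$ with probability at least $1-1/n$, once
$n$ is large. Letting $\eta\to0$ slowly enough gives $\lambda$.

Finally, while this height bound holds, each flow has jumps at most
$\lambda mT$ and predictable quadratic variation at most $2n^2T$. Freedman's
inequality gives the bound on $M_a$.
\end{proof}

Call a state \emph{regular} at time $t$ if it satisfies \eqref{eq:reg}, and let
$\tau$ be the first time at which regularity fails ($\tau=\infty$ if it holds up
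to $T$). We need three intermediate times:
\[
t_1=n^{-0.502}\ <\ t_2=n^{-0.501}\ <\ t_3=n^{-1/2}\lambda^{-3}.
\]

Consider a regular state at a time $t\le t_3$. On $h\le\lambda L$ the norm of
$\omega(X^a-c)$ is at most $2\lambda^2t^{-1/2}=O(\|\gamma\|/\lambda)$. On
$h>\lambda L$ we have $X^a_h=0$, and the norm of $\omega\gamma$ is
$O(\|\gamma\|/\lambda)$. So Lemma~\ref{lem:ode}(iii) and Cauchy--Schwarz give,
for all colors $a,b$ and all weights $0\le\phi_h\le\omega_h^2$,
\begin{equation}\label{eq:early}
\sum_h\phi_hX^a_hX^b_h=\sum_h\phi_h\gamma_h^2
+O\bigl((L^{-1/12}+\lambda^{-1})\|\gamma\|^2\bigr).
\end{equation}

For a regular state at a time $t\ge t_1$, the same lemma and the maximum
principle give
\begin{equation}\label{eq:late}
\Bigl|\sum_h(X^a_h-\gamma_h)z^h\Bigr|\le2\lambda t^{-1/2}\qquad\text{for all }|z|\le1.
\end{equation}
Taking $z=1$, extracting a coefficient, and taking $z=e^{-1/H}$, we get
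\begin{equation}\label{eq:count}
N_a=\frac{1+o(1)}t,\qquad X^a_h\le\frac{3\lambda}{\sqrt t},\qquad
\sum_{h\le H}X^a_h=O\Bigl(\frac H{tL}+\frac\lambda{\sqrt t}\Bigr).
\end{equation}

\begin{lemma}\label{lem:clt}
The variables $F_{ab}(T)/\sigma$, $a<b$, converge jointly to independent
centered Gaussians of variance $1/(4k)$.
\end{lemma}

\begin{proof}
Fix reals $x_{ab}$. The process $\exp(i\sum_{a<b}x_{ab}F_{ab}/\sigma+A)$ is a
martingale, where
\[
A(t)=2\sum_{a<b}\int_{t_0}^t\sum_hX^a_hX^b_h\bigl(1-\cos(x_{ab}h/\sigma)\bigr)\,ds .
\]
Stop it at $\min(\tau,t_3)$. Before then all heights are at most
$\sqrt n=o(\sigma)$. By \eqref{eq:gamma} and \eqref{eq:early} with
$\phi_h=h^2/L^2$, the stopped $A$ is bounded, and if $\tau>t_3$ then
\[
A(t_3)=\frac{m\log(mt_3)}{4\sigma^2}\sum x_{ab}^2+o(1)=\frac1{8k}\sum x_{ab}^2+o(1).
\]
This proves the lemma with $t_3$ in place of $T$.

It remains to show that later captures are negligible. Let $W=\sum_aX^a$ and
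$v_h=\min(h^2,\sigma^2)$. Let $R$ be the sum of $v_h$ over ordered pairs of
distinct stacks having a common height $h$. In a regular state at time
$t\ge t_3$, each such pair is destroyed at rate at least
$4(\min_aN_a-2)\ge3/t$, while new pairs increase $R$ at rate at most
$B=2\sum_h(W*W)_hW_hv_h$.

Here $\|\gamma\|$ and $\|W\|$ are at most $n^{o(1)}t^{-1/2}$, so \eqref{eq:late}
and Parseval's identity give $\|W*W-k^2\gamma*\gamma\|\le n^{o(1)}/t$. Also
$(\gamma*\gamma)_h\le\|\gamma\|^2$ and $\sum W_hv_h\le\min(S_2,2k\sigma^2/t)$.
Hence, by \eqref{eq:mom},
\[
t\,\Ex[B;\tau>t]=O\Bigl(\min\Bigl(\frac nt,\frac{\sigma^2}{nt^3}\Bigr)
+\frac{\sigma^2n^{o(1)}}{\sqrt t}\Bigr).
\]
Splitting at $t=\sigma/n$, we see that the integral of this over $[t_3,T]$ is
$o(\sigma^2)$. The drift of $tR$ is at most $-2R+tB$, and $t_3R(t_3)=O(n)$ if
$\tau>t_3$, by \eqref{eq:early}. Therefore
\[
\int_{t_3}^T\Ex[R;\tau>t]\,dt=o(\sigma^2).
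\]
This bounds the expected sum of $v_h$ over the captures between $t_3$ and
$\min(\tau,T)$. So with probability $1-o(1)$ none of them has height $\sigma$ or
more, and the smaller ones contribute to each flow a martingale of variance
$o(\sigma^2)$.
\end{proof}

We turn to the end game. A \emph{tie} is a pair of colors $a\ne b$ with
$M_a(T)=M_b(T)$.

\begin{lemma}\label{lem:end}
With probability $1-o(1/\sigma)$ all colors are present at time $T$ and the
following holds. If there is no tie, there is no capture after $T$; if there is
exactly one tie, the game ends with $k-1$ stacks.
\end{lemma}

\begin{proof}
For an integer $d$, a \emph{$(j,d)$-relation} is a sequence of $j$ distinct
stacks of any colors, each with a sign, whose signed heights add up to $d$. Let
$Z_j^d(t)$ be $t^j$ times the number of these. In a regular state at time
$t\ge t_3$, for $1\le j\le100$ and all $d$,
\begin{equation}\label{eq:Z}
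Z_j^d=O\bigl(1/L+(\lambda\sqrt t\,)^j\bigr).
\end{equation}
For $j=1$ this follows from \eqref{eq:count}. For $j\ge2$, the number of
relations is at most the mean of $|2\sum W_hz^h|^j$ over $\theta$; we apply
\eqref{eq:late}, noting that the mean of $|\sum\gamma_hz^h|^j$ is at most
$t^{2-j}\|\gamma\|^2$. In particular $Z_j^d=O(1/L)$ for $j\ge50$.

Short relations can be bounded in terms of long ones. A $(j,d)$-relation is
destroyed at rate at least $2j(\min_aN_a-j)\ge1.9j/t$. A new one arises only
when two consecutive stacks of a $(j+1,d)$-relation are joined, and each
$(j+1,d)$-relation offers at most $j$ such moves. Thus, starting from a regular
state at a time $s\ge t_3$, the functions $y_j(t)=\Ex[Z_j^d(t);\tau>t]$ satisfy
\[
t^{0.9j}y_j(t)\le s^{0.9j}y_j(s)+j\int_s^tx^{0.9j-1}y_{j+1}(x)\,dx .
\]
We use this twice, by downward induction from $j=50$.

First take $s=t_3$. Then \eqref{eq:Z} gives $y_j(s)=O(1/L(s))$ for $j\ge2$, and
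since $0.9j>1$ we get $y_j(t)=O(1/L)$ for $j\ge2$. With $j=2$ and $d=0$, this
shows that captures before $\tau$ occur at expected rate $O(1/(nt^3))$.

For general $s$, \eqref{eq:Z} gives $y_j(s)=O(\lambda\sqrt s)$, and we get
\begin{equation}\label{eq:y}
y_j(t)=O\bigl(\lambda\sqrt s\,(s/t)^{0.8}\bigr)\qquad(1\le j\le100).
\end{equation}

Fix colors $a\ne b$, and let $\Delta=M_a(T)-M_b(T)$. This is the value of
$M_a-M_b$ either at time $t_3$ or just after one of the captures in $(t_3,T]$.
Applying \eqref{eq:y} at each of these stopping times, with $d$ the current
value of $M_a-M_b$, gives
\[
\Ex[Z_j^\Delta(T);\tau>T]
=O\Bigl(\lambda T^{-0.8}\Bigl(t_3^{1.3}+\int_{t_3}^T\frac{s^{1.3}}{ns^3}\,ds\Bigr)\Bigr)
\le n^{-0.61+o(1)} .
\]
By \eqref{eq:y} with $s=t_3$, the same bound holds for $Z_j^0(T)$, and therefore
for
\[
\zeta=1/L(T)+\sum_{j=1}^{100}\bigl(Z_j^0(T)+Z_j^\Delta(T)\bigr).
\]

Now continue from a regular state at time $T$ with captures forbidden. The
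colors evolve independently. In each, given the shape of the tree of moves,
the stacks present at time $T$ are assigned to its leaves uniformly at random.
So each of the $O(1/T)$ stacks of color $a$ that ever exist from now on is the
union of a uniformly random set $\mathcal A$, of given size, of present stacks
of that color. Let $\mathcal B$ be such a set for color $b$, and suppose that
$\mathcal A$ and $\mathcal B$ are not both entire colors. We claim that their
total heights agree with probability $O(\zeta)$. Complements below are taken
within a color.
\begin{enumerate}
\item[(i)] \emph{$\mathcal A$ and its complement both have at least 50 members,
or the same is true of $\mathcal B$.} Say it is $\mathcal A$. Condition on
$\mathcal B$ and on all but 50 members of the smaller of $\mathcal A$ and its
complement. These 50 are drawn from at least $N_a/2$ stacks and must have a
prescribed sum. By \eqref{eq:Z} the probability is $O(1/L)$.
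\item[(ii)] \emph{$\mathcal A$ and $\mathcal B$ both have fewer than 50
members.} They must form a $(j,0)$-relation, which has probability $O(Z_j^0)$.
\item[(iii)] \emph{Both complements have fewer than 50 members.} They must form
a $(j,\Delta)$-relation with $j\ge1$, which has probability $O(Z_j^\Delta)$.
\item[(iv)] \emph{One set and the complement of the other have fewer than 50
members.} One total is at most $50\lambda mT$ and the other at least
$0.9m-50\lambda mT$, so they differ.
\end{enumerate}

Summing over $O(T^{-2})$ pairs, the probability of any such agreement, or of
$\tau\le T$, is at most $n^{-0.51+o(1)}=o(1/\sigma)$. Otherwise the real game,
coupled to make the same moves within colors, can have its first capture after
$T$ only between the final stacks of two tied colors. If there is exactly one
tie, this capture must eventually be made. Its product has height at least
$1.8m$, more than any other mass, so no further capture is possible.
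\end{proof}

To find the probability of a tie we need the distribution of
$F=(F_{ab}(T))_{a<b}$ on the scale of single chips. The next lemma provides it by
finding many captures whose coins have almost no influence on the rest of the
game.

\begin{lemma}\label{lem:smooth}
There is a random vector $\tilde F$ such that
\[
\Pb(F\in U)=(1+o(1))\Pb(\tilde F\in U)+O(1/n)
\]
uniformly over all sets $U$. Its law is a mixture of laws under which the
coordinates are independent and satisfy, uniformly for all integers $x$,
\[
\Pb(\tilde F_{ab}=x)=O(1/\sigma),\qquad
\Pb(\tilde F_{ab}=x+2)-\Pb(\tilde F_{ab}=x)=O(1/\sigma^2).
\]
\end{lemma}

\begin{proof}
Regard the chips as labeled. A \emph{history} is the list of moves up to $T$,
with their times. A capture is \emph{free} if it occurs in $[t_1,t_2]$ and no
stack containing its product takes part in a later capture up to $T$. Put
$J=n^{0.005}$. Call a history \emph{good} if $\tau>T$, there are at most $J$
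captures in $[t_1,T]$, and for each pair of colors the heights $h$ of the free
captures between them satisfy
\begin{equation}\label{eq:sin}
\sum\sin^2\theta h\ge\min(\delta\sigma^2\theta^2,\,n^{0.001})
\qquad\text{for }|\theta|\le\pi/2,
\end{equation}
where $\delta>0$ is a small constant.

We first show that the history is good with probability $1-O(1/n)$. By
\eqref{eq:late}, the capture rate between $t_1$ and $\tau$ is
$O(1/(nt^3)+\lambda^2/t)$. This integrates to $O(n^{0.004})$, so the probability
of more than $J$ captures is negligible.

Call a stack \emph{marked} if it contains the product of a capture made in
$[t_1,t_2]$. A \emph{collision} is a move joining two marked stacks, or a capture
involving one. By \eqref{eq:count}, before $\tau$ and while there are at most
$J$ marked stacks, collisions occur at rate $O(J^2+J\lambda t^{-1/2})$. This
integrates to less than $n^{-0.01}$, so the probability of 100 collisions is
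$O(1/n)$. The product of a non-free capture in $[t_1,t_2]$ takes part in a later
collision, and each collision is the first for at most two products. So we may
assume that all but 200 captures in $[t_1,t_2]$ are free.

To verify \eqref{eq:sin}, put $H=\lambda L(t_2)\le n^{0.499+o(1)}$, which bounds
the heights concerned. By \eqref{eq:early}, the sum of $h^2$ over the captures
between two given colors in $[t_1,t_2]$ has compensator
$(1+o(1))\frac m2\log(t_2/t_1)=\Theta(\sigma^2)$. By Freedman's inequality the
sum is $\Theta(\sigma^2)$, even without 200 of its terms, except with negligible
probability. This gives \eqref{eq:sin} for $|\theta|\le1/H$.

For $1/H\le|\theta|\le\pi/2$, the mean of $\sin^2\theta h$ over $1\le h\le L$ is
$\Omega(\min(1,\theta^2L^2))$. Apply \eqref{eq:early} with
$\phi_h=\sin^2(\theta h)/\min(1,\theta^2L^2)$. It shows that
$\sum\sin^2\theta h$, taken over the captures between the two colors in
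$[t_2/2,t_2]$, has compensator $\Omega(n^{0.002}/\lambda^2)$. Freedman's
inequality, on a grid of spacing $1/n$ in $\theta$, now completes the proof of
\eqref{eq:sin}.

\medskip
The \emph{skeleton} of a history is formed as follows. At each free capture,
record the time and the two stacks, but not which went on top, and erase their
chips from then on. Drop any later move in which one stack has been erased
entirely. Erased chips take part only in moves within a color, so the colors of
the remaining stacks, and all captures, are unaffected. A stack of the skeleton
is \emph{busy} if it is contained in a stack taking part in a later capture,
free or not.

Fix a skeleton of some good history, with $q\le J$ free captures. Each history
with this skeleton, good or not, is obtained exactly once by restoring the $q$
products in chronological order. For each product we choose which of its two
halves is on top. We then either leave it alone until $T$, or choose a time, a
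non-busy stack of its color in the history built so far, and the order in which
the two are joined; afterwards it travels with that stack.

With respect to Lebesgue measure on its times, a history has density
$\exp(-\int_{t_0}^T(\Lambda_1+\Lambda_2)\,dt)$, where
\[
\Lambda_1=\sum_aN_a(N_a-1),\qquad \Lambda_2=\sum_{a\ne b}\sum_hX^a_hX^b_h .
\]
Two histories with our skeleton agree until $t_1$, and then differ in $O(J)$
stacks at any time. By \eqref{eq:count} for the good one, their values of
$\int\Lambda_2$ differ by $O(J\lambda\sqrt T+J^2T)=o(1)$.

Restoring a product multiplies $\exp(-\int\Lambda_1)$ by $\exp(-\int2N\,dt)$.
Here $N(t)$ counts the stacks of its color in the history built so far, and the
integral runs over the time the product spends alone. If busy stacks were
allowed, these factors would have total weight exactly $1$ for either color:
they describe a clock that rings at rate $2N$ and then selects a uniformly
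random stack and order. (This is the consistency property of Kingman's
coalescent \cite{K}.)

Excluding the busy stacks costs little. They also appear in the good history,
and at any time $t\ge t_1$ their total height is at most $2J\lambda mT$.
Counting those of height at most $\sqrt T L$ by \eqref{eq:count}, and the others
by their total height, we find $O(J\lambda\sqrt T/t)$ of them. Meanwhile
$N\ge(1-o(1))/t-O(J)\ge1/(2t)$. So all $q$ restorations together lose a fraction
$O(J^2\lambda\sqrt T)=o(1)$ of the weight.

It follows that, given the skeleton, each of the $2^q$ ways of directing the
free captures has probability $(1+o(1))2^{-q}$, uniformly. To define
$\tilde F$, condition on the skeleton being that of a good history, and direct
the free captures by independent fair coins. Given the skeleton, the
$\tilde F_{ab}$ are independent, and each is a constant plus a sum
$S=\sum\pm h$ with fair signs. The parity of $S$ is fixed, and for $x$ of that
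parity
\[
\Pb(S=x)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-i\theta x}\prod\cos\theta h\,d\theta .
\]
Both estimates now follow from \eqref{eq:sin}, since
$|\cos y|\le e^{-(\sin^2y)/2}$ and $|e^{-2i\theta}-1|\le2|\theta|$.
\end{proof}

Reversing a coin never changes the parity of a flow, so parity needs an argument
of its own. Let $D=\sum_{a<b}\alpha_{ab}F_{ab}(T)$, where the $\alpha_{ab}$ are
fixed integers, at least one of which equals $1$.

\begin{lemma}\label{lem:par}
For every real $x$, the expectation of $Y=(-1)^De^{ixD/\sigma}$ tends to $0$.
\end{lemma}

\begin{proof}
Let $\alpha_{ab}=1$. Let $Q$ count the captures of odd height between $a$ and
$b$ during $[t_2/2,t_2]$, up to $\tau$, and let $\bar Q$ be its compensator. Put
\[
q=2\int_{t_2/2}^{t_2}\sum_{h\text{ odd}}\gamma_h^2\,dt=\Theta(n^{0.002}).
\]
By \eqref{eq:early} these captures occur at rate $O(q/t_2)$, and
$\bar Q/q\to1$ in mean. Since $\Ex(Q-\bar Q)^2=\Ex\bar Q$, also $Q/q\to1$ in
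mean.

Consider the game at a time $t<\tau$ in this interval, and a second copy in which
one such capture is made at time $t$. Match stacks in the two games if they
consist of the same chips once those of this capture are ignored, leaving
unmatched any stack with no other chips. Let corresponding pairs of stacks share
a clock. In each game at most three stacks are unmatched or differ from their
partners, and the matching persists until one of these takes part in a capture.
By \eqref{eq:count}, the probability that this happens before $\min(\tau,T)$ is
$O(\lambda\sqrt T)=o(1)$, where $\tau$ refers to the first game.

If it does not happen and $\tau>T$, the two values of $D$ differ by an odd number
that is $o(\sigma)$. So making the capture changes the conditional expectation
of $Y$ to its negative, up to an error of $o(1)$ plus twice the conditional
probability that $\tau\le T$. Summing over the available captures and
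integrating over $t$, we get
\[
\Ex[QY]=-\Ex[\bar QY]+o(q).
\]
Dividing by $q$ gives $\Ex Y=-\Ex Y+o(1)$.
\end{proof}

We can now finish the proof of the theorem. Let $\varphi$ be the centered
Gaussian density of variance $\sum\alpha_{ab}^2/(4k)$, and fix $\kappa>0$. By
Lemmas~\ref{lem:clt} and~\ref{lem:par}, uniformly in the integer $d$,
\[
\Pb\bigl(|D-d|\le\kappa\sigma,\ D-d\text{ even}\bigr)
=\kappa\varphi(d/\sigma)+O(\kappa^2)+o(1).
\]
By Lemma~\ref{lem:smooth}, applied to a coordinate with $\alpha_{ab}=1$, we have
$\Pb(D=d)=O(1/\sigma)$ and
\[
\Pb(D=d+2y)=\Pb(D=d)+O(|y|/\sigma^2)+o(1/\sigma).
\]
So the same probability equals $\kappa\sigma\Pb(D=d)+O(\kappa^2)+o(1)$. Letting
$n\to\infty$ and then $\kappa\to0$, we conclude that
\begin{equation}\label{eq:llt}
\Pb(D=d)=\frac{\varphi(d/\sigma)+o(1)}\sigma .
\end{equation}

Colors $1$ and $2$ tie exactly when, at time $T$,
\[
2F_{12}+\sum_{b\ge3}(F_{1b}-F_{2b})=p_2-p_1 .
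\]
If $k\ge3$, take $D$ to be the left side. The variance is
$(4+2(k-2))/(4k)=1/2$, so $\varphi(x)=e^{-x^2}/\sqrt\pi$. If $k=2$ and $n$ is
even, take $D=F_{12}(T)$ and $d=(p_2-p_1)/2$; now
$\varphi(x)=2e^{-4x^2}/\sqrt\pi$. If $k=2$ and $n$ is odd, a tie is impossible.
In every case \eqref{eq:llt} shows that the expected number of ties is
\eqref{eq:main}.

It remains to rule out two ties. Up to renaming the colors, they have the form
$M_1=M_2$, $M_3=M_4$ or the form $M_1=M_2=M_3$. Given the other flows, the first
form determines $F_{12}$ and $F_{34}$, and the second determines $F_{12}$ and
$F_{13}$. By Lemma~\ref{lem:smooth}, either has probability $O(1/n)$. Thus
\eqref{eq:main} is the probability of exactly one tie, and (a) follows from
Lemma~\ref{lem:end}.

By the same lemma, with probability $1-o(1)$ we have
$H_a=p_a+\sum_{b\ne a}F_{ab}(T)$ for every $a$. So (b) follows from
Lemma~\ref{lem:clt}.
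\end{proof}

\begin{thebibliography}{99}

\bibitem{A} D.~J. Aldous, Deterministic and stochastic models for coalescence
(aggregation and coagulation): a review of the mean-field theory for
probabilists, \emph{Bernoulli} \textbf{5} (1999), 3--48.

\bibitem{DM} B.~Davis and D.~McDonald, An elementary proof of the local central
limit theorem, \emph{J. Theoret. Probab.} \textbf{8} (1995), 693--701.

\bibitem{DT} P.~Devlin and P.~Trifonova, Combinatorial games played randomly:
Chomp and nim, arXiv:2401.16670.

\bibitem{EMTV} C.~Escudero, F.~Maci\`a, R.~Toral and J.~J.~L. Vel\'azquez,
Kinetic theory and numerical simulations of two-species coagulation,
arXiv:1404.4994.

\bibitem{Fr} D.~A. Freedman, On tail probabilities for martingales,
\emph{Ann. Probab.} \textbf{3} (1975), 100--118.

\bibitem{GW} A.~Georgakopoulos and P.~Winkler, Two-color Babylon,
\emph{Integers} \textbf{12} (2012), \#G1.

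\bibitem{GS} M.~Goadrich and M.~Schlatter, Analyzing two-color Babylon,
\emph{Integers} \textbf{11} (2011), \#G01.

\bibitem{K} J.~F.~C. Kingman, The coalescent, \emph{Stochastic Process. Appl.}
\textbf{13} (1982), 235--248.

\bibitem{PP} M.~D. Penrose and Y.~Peres, Local central limit theorems in
stochastic geometry, \emph{Electron. J. Probab.} \textbf{16} (2011), 2509--2544.

\bibitem{SW} G.~R. Shorack and J.~A. Wellner, \emph{Empirical Processes with
Applications to Statistics}, Wiley, New York, 1986.

\end{thebibliography}
\end{document}
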